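\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eqd}{\stackrel{\mathsf{d}}{=}}

\begin{document}

\title[Ergodicity bounds without matrix square roots]{Wasserstein ergodicity bounds for Schur stable autoregressive processes without matrix square roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a Schur stable autoregressive process with Gaussian noise and invertible stationary covariance, the Wasserstein-$r$ distance to equilibrium, $r\geq 1$, exceeds the distance between the means by a term that decays at the doubled rate. Barrera, da Costa and H\"ogele derived this from an ergodic interpolation theorem, matrix square roots and the van Hemmen--Ando inequality. We prove it by completing a square in one covariance identity, with none of these three tools. The remainder in the three-author version of their paper contains a factor $1/\lambda_-$, where $\lambda_-$ is the smallest eigenvalue of the limiting covariance. We obtain $1/\sqrt{\lambda_-}$, which implies their bound for $\lambda_-\leq 1$, and give a counterexample to their bound for each $\lambda_->1$. For noise with a finite $r$-th moment we also prove their interpolation theorem as stated and a corrected form of their generic exponential bounds.
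\end{abstract}

\maketitle

\section{\textbf{Introduction}}

The whole argument can be seen in the scalar recursion
\[
X_t(x)=qX_{t-1}(x)+\sigma\xi_t,\qquad X_0(x)=x,
\]
with $|q|<1$ and independent standard Gaussian variables $\xi_t$. Put $\lambda=\sigma^2/(1-q^2)$. Then $X_t(x)$ has law $\cN(q^tx,\lambda(1-q^{2t}))$. Let $X_\infty$ be independent of $X_t(x)$, with the limiting law $\cN(0,\lambda)$. The usual way to compare the two laws is to multiply $X_\infty$ by $\sqrt{1-q^{2t}}$. We move both variables instead. For $k=q^{2t}/2$, the identity $(1-2k)+k^2=(1-k)^2$ says that
\begin{equation}\label{eq:scalar}
X_t(x)-q^tx+kX_\infty\ \eqd\ X_\infty-kX_\infty .
\end{equation}
The two variables have been moved to a common law. Adding the costs of the two moves gives, for every $r\geq1$,
\[
\cW_r(X_t(x),X_\infty)\leq |q^tx|+q^{2t}\,(\bE[|X_\infty|^r])^{1/r}.
\]
Thus the mean contributes at order $|q|^t$ and the noise only at order $q^{2t}$.

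Square roots of non-commuting covariance matrices are awkward to compare, whereas \eqref{eq:scalar} carries over to matrices unchanged. If $A$ and $C$ are covariance matrices and $C$ is invertible, then
\begin{equation}\label{eq:square}
A+KCK^T=(I-K)C(I-K)^T\qquad\text{for}\qquad K:=\tfrac12(C-A)C^{-1},
\end{equation}
because $KC=CK^T=\frac12(C-A)$. This article uses \eqref{eq:square} to give a short proof of the multivariate separation of time scales found by Barrera, da Costa and H\"ogele \cite{BCH}.

That paper has three theorems. Theorem~3.3 bounds the distance to equilibrium under \emph{ergodic interpolation}, that is, when $X_t(x)$ is in law an affine image of $X_\infty$. Theorem~3.8 gives the doubled rate for Gaussian noise. Theorem~3.15 gives a single exponential rate for general noise. The difficulty lies in the Gaussian theorem. Its proof in \cite{BCH} constructs the interpolating matrix $\Sigma_t^{1/2}\Sigma_\infty^{-1/2}$ from the covariances, applies Theorem~3.3, and then controls $\Sigma_t^{1/2}-\Sigma_\infty^{1/2}$ by the operator inequality of van Hemmen and Ando \cite{HA}. Identity \eqref{eq:square} replaces all three steps. Apart from elementary linear algebra, we use the inequalities of Jensen and Minkowski, the triangle inequality for $\cW_r$, and the fact that mean and covariance determine a Gaussian law. The other two theorems follow from the same transport lemma in a few lines each. For them we claim no new idea.

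Some inequalities in Theorems~3.8 and~3.15 of \cite{BCH} are false as printed, so we prove corrected statements. Remarks~\ref{rem:compare} and~\ref{rem:generic} list the changes, and Appendix~\ref{ap:examples} gives the counterexamples. Our numbering and comparisons refer to the three-author version \cite{BCH}. In the revision with dos Reis \cite{BCHR} the theorems are numbered 3.3, 3.7 and 3.13. We have consulted only the introduction and the setup of that revision, and the corrections may already appear in it.

The doubled rate was observed earlier, for Ornstein--Uhlenbeck processes with normal drift matrix, in \cite[Theorem~2.6]{BH}. For $r=2$ the distance between Gaussian laws has an exact formula in terms of matrix square roots \cite{GS}; see \cite{AJ} for a recent elementary derivation. The closest estimate to our Lemma~\ref{lem:square} that we know is the inequality
\[
\mathsf{Trace}\big((C^{1/2}-A^{1/2})^2\big)\leq \mathsf{Trace}\big((C-A)^2C^{-1}\big)
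\]
of Eldan, Mikulincer and Zhai \cite[Section~2.1]{EMZ}, proved by a commutator argument. It implies the case $r=2$, $B=I$ of that lemma. Two ingredients of our proof are also familiar. The matrix $I-K=\frac12(I+AC^{-1})$ is the first Heron--Newton approximation to a square root of $AC^{-1}$. Adding an independent Gaussian vector and paying for it by the triangle inequality is a standard smoothing device, see for instance \cite{NGK}. Our observation is that the covariance error of the Newton step is itself a covariance, so that smoothing absorbs it exactly. We have not seen this argument elsewhere.

Section~\ref{s:setup} contains the hypotheses and the transport lemma. The results are stated in Section~\ref{s:main} and proved in Appendix~\ref{ap:proofs}.

\medskip
\noindent\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the associated operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the maximum column sum norm. Recall that $\|\cdot\|\leq\|\cdot\|_F$. The identity matrix is $I$, equality in law is $\eqd$, and $\bN_0=\{0,1,2,\dots\}$. For a random vector $Z$ we put $\|Z\|_{L^p}:=(\bE[|Z|^p])^{1/p}$. Finally, $g_{n,r}$ is the $L^r$ norm of a standard Gaussian vector in $\bR^n$. It increases with $n$.

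\section{\textbf{The setup}}\label{s:setup}

\subsection{\textbf{The autoregressive model}}
Fix $\cQ,\Sigma\in\bR^{d\times d}$ and i.i.d.\ random vectors $(\xi_t)_{t\in\mathbb{Z}}$ in $\bR^d$. The recursion $X_t(x)=\cQ X_{t-1}(x)+\Sigma\xi_t$, started at $X_0(x)=x\in\bR^d$, has the solution
\begin{equation}\label{eq:model}
X_t(x)=\cQ^tx+\sum_{j=0}^{t-1}\cQ^j\Sigma\xi_{t-j},\qquad t\in\bN_0.
\end{equation}

\subsection{\textbf{The Schur-stability hypothesis}}

\begin{hypothesis}[Schur stability]\label{hyp:schur}
The spectral radius satisfies $\rho(\cQ)<1$.
\end{hypothesis}

Equivalently, there are $M\geq1$ and $a\in[0,1)$ with
\begin{equation}\label{eq:power}
\|\cQ^j\|\leq Ma^j\qquad\text{for all }j\in\bN_0,
\end{equation}
where $0^0=1$. Every bound below holds for every such pair $(M,a)$, and hence for the infimum over any family of pairs.

\begin{remark}\label{rem:constants}
For comparison only, we check that the constants of \cite{BCH} satisfy \eqref{eq:power}. Take a Schur triangulation $\cQ=U\Delta U^*$ and $\kappa>\kappa_*:=\max\{1,\|\Delta\|_1/(1-\rho(\cQ))\}$. Let $S=U\,\mathsf{diag}(\kappa^{-1},\dots,\kappa^{-d})$, with the sign of the exponents as in \cite[Lemma~2.7]{BCHR}. The upper triangular matrix $S^{-1}\cQ S$ has entries $\kappa^{i-j}\Delta_{ij}$, so
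\[
a=\|\cQ\|_*:=\|S^{-1}\cQ S\|_1\leq\rho(\cQ)+\|\Delta\|_1/\kappa<1.
\]
Moreover, $\|\cQ^j\|\leq\sqrt d\,\|S(S^{-1}\cQ S)^jS^{-1}\|_1\leq C_*a^j$, where $C_*:=\sqrt d\,\|S\|_1\|S^{-1}\|_1$. We may therefore take $M=C_*$, or $M=K_d:=d\kappa^{d-1}\|U\|_1\|U^*\|_1\geq C_*$.
\end{remark}

\subsection{\textbf{The moment hypothesis and ergodicity}}

\begin{hypothesis}[Moment]\label{hyp:moment}
For some $r\geq1$ the vector $\xi_1$ belongs to $L^r$.
\end{hypothesis}

By \eqref{eq:power} the series
\[
X_\infty:=\sum_{j\geq0}\cQ^j\Sigma\xi_{-j}
\]
converges absolutely in $L^r$. Adding $\cQ^t(X_\infty-x)$ to \eqref{eq:model} gives
\begin{equation}\label{eq:stationary}
X_t(x)+\cQ^t(X_\infty-x)=\sum_{j\geq0}\cQ^j\Sigma\xi_{t-j}\ \eqd\ X_\infty.
\end{equation}
Since $\cQ^t\to0$, it follows that $X_t(x)\to X_\infty$ in law. This is the classical construction from the infinite past, see \cite{DF}. Taking expectations in \eqref{eq:stationary} yields
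\begin{equation}\label{eq:mean}
\delta_t(x):=\bE[X_t(x)]-\bE[X_\infty]=\cQ^t\big(x-(I-\cQ)^{-1}\Sigma\,\bE[\xi_1]\big).
\end{equation}

\subsection{\textbf{The Wasserstein distance}}
For $p\geq1$ and random vectors $X,X'$ in $L^p$ with values in the same space, $\cW_p(X,X')$ is the infimum of $\|Z-Z'\|_{L^p}$ over all pairs $(Z,Z')$ with $Z\eqd X$ and $Z'\eqd X'$. It depends only on the two laws and satisfies the triangle inequality \cite[Chapter~6]{Villani}. We use it through the following standard fact.

\begin{lemma}[Transport to a common law]\label{lem:common}
Let $X,X',R,R'$ be random vectors in $L^p$, $p\geq1$, with $X+R\eqd X'+R'$. No independence is assumed. Then
\[
|\bE[X]-\bE[X']|\leq\cW_p(X,X')\leq\|R\|_{L^p}+\|R'\|_{L^p}.
\]
\end{lemma}

\begin{proof}
Every coupling satisfies $|\bE[Z-Z']|\leq\|Z-Z'\|_{L^p}$ by Jensen's inequality, which gives the lower bound. The upper bound follows from
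\[
\cW_p(X,X')\leq\cW_p(X,X+R)+\cW_p(X'+R',X').\qedhere
\]
\end{proof}

\subsection{\textbf{The Sliced Wasserstein distance}}
Let $\omega$ be the uniform probability measure on the unit sphere of $\bR^d$. We set
\[
S\cW_r(X,X'):=\Big(\int\cW_r^r(\langle v,X\rangle,\langle v,X'\rangle)\,\omega(\mathsf{d}v)\Big)^{1/r},
\qquad s_{d,r}:=\Big(\int|v_1|^r\,\omega(\mathsf{d}v)\Big)^{1/r}.
\]
The normalization in \cite{BCH} differs from this one by a factor depending only on $d$ and $r$.

\section{\textbf{Main results}}\label{s:main}

\subsection{\textbf{Ergodic interpolation and Gaussian noise}}\label{ss:gauss}
The first statement is the multivariate form of \eqref{eq:scalar}.

\begin{lemma}[Completing the square]\label{lem:square}
Let $G,G'$ be Gaussian vectors in $\bR^n$ with covariance matrices $A$ and $C$, respectively, and let $\delta=\bE[G]-\bE[G']$. Suppose that the smallest eigenvalue $\lambda$ of $C$ is positive, and let $Y$ have law $\cN(0,C)$. Then for all $B\in\bR^{\ell\times n}$ and $r\geq1$,
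\begin{equation}\label{eq:lemma}
0\leq\cW_r(BG,BG')-|B\delta|\leq\|B(C-A)C^{-1}Y\|_{L^r}\leq\frac{g_{n,r}}{\sqrt\lambda}\,\|B(C-A)\|.
\end{equation}
\end{lemma}

The next statement is \cite[Theorem~3.3]{BCH}. We do not need it for the Gaussian case.

\begin{theorem}[Bounds under ergodic interpolation]\label{thm:interpolation}
Let Hypotheses~\ref{hyp:schur} and~\ref{hyp:moment} hold, and fix $t\in\bN_0$ and $x\in\bR^d$. Suppose that $X_t(x)\eqd A_t(x)X_\infty+v_t(x)$ for a deterministic matrix $A_t(x)$ and a deterministic vector $v_t(x)$. Then for $1\leq p\leq r$,
\begin{align*}
|(A_t(x)-I)\bE[X_\infty]+v_t(x)|\leq\cW_p(X_t(x),X_\infty)
&\leq\|(A_t(x)-I)X_\infty+v_t(x)\|_{L^p}\\
&\leq\|A_t(x)-I\|_F\,\|X_\infty\|_{L^p}+|v_t(x)|.
\end{align*}
\end{theorem}

We come to the main theorem.

\begin{theorem}[Separation of time scales for Gaussian noise]\label{thm:gauss}
Let Hypothesis~\ref{hyp:schur} hold, let $(M,a)$ satisfy \eqref{eq:power}, and let $\xi_1$ have law $\cN(m,\Xi)$. Denote the covariance matrix of $X_\infty$ by $\Sigma_\infty$. For $B\in\bR^{\ell\times d}$, $x\in\bR^d$, $r\geq1$ and $t\in\bN_0$ put
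\begin{align*}
E_t&:=\cW_r(BX_t(x),BX_\infty)-\big|B\cQ^t\big(x-(I-\cQ)^{-1}\Sigma m\big)\big|,\\
\varepsilon_t&:=\|\Sigma\|^2\,\|\Xi\|\,\frac{M^2a^{2t}}{1-a^2}.
\end{align*}
\begin{enumerate}
\item If the smallest eigenvalue $\lambda$ of $\Sigma_\infty$ is positive, then
\[
0\leq E_t\leq\frac{g_{d,r}\,\|B\|}{\sqrt\lambda}\,\varepsilon_t.
\]
\item If the smallest eigenvalue $\lambda_-$ of $B\Sigma_\infty B^T$ is positive, then
\[
0\leq E_t\leq\frac{g_{\ell,r}\,\|B\|^2}{\sqrt{\lambda_-}}\,\varepsilon_t.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with Theorem~3.8 of \cite{BCH}]\label{rem:compare}
The assertion there is
\begin{equation}\label{eq:printed}
0\leq E_t\leq\frac{\|B\|_F^2\|\Sigma\|_F^2\|\Xi\|_F}{\lambda_-}\;g_{d,r}\,\inf_{\kappa>\kappa_*}\frac{C_*^2\,\|\cQ\|_*^{2t}}{1-\|\cQ\|_*^2}.
\end{equation}
In the proof given there, the invertible matrix with smallest eigenvalue $\lambda_-$ is the covariance of $BX_\infty$, as in part~(2). This forces $\ell\leq d$. Part~(1) treats the other possible reading, in which the matrix is the covariance of $X_\infty$.

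By Remark~\ref{rem:constants}, part~(2) implies \eqref{eq:printed} with $\sqrt{\lambda_-}$ in place of $\lambda_-$. In particular, it implies \eqref{eq:printed} itself whenever $\lambda_-\leq1$. The argument in \cite{BCH} bounds the square root of the covariance from below by $\lambda_-I$, which is valid in exactly this range. For each value $\lambda_->1$, Appendix~\ref{ap:examples} gives a counterexample to \eqref{eq:printed} with $B=1$, where the two readings agree. It also shows that the upper bounds of Theorem~\ref{thm:gauss} cannot be multiplied by a universal constant smaller than one.
\end{remark}

\begin{corollary}[Projected and Sliced Wasserstein bounds]\label{cor:sliced}
Under the assumptions of Theorem~\ref{thm:gauss}\,(1), every unit vector $v\in\bR^d$ satisfies
\[
0\leq\cW_r(\langle v,X_t(x)\rangle,\langle v,X_\infty\rangle)-|\langle v,\delta_t(x)\rangle|\leq\frac{g_{1,r}}{\sqrt\lambda}\,\varepsilon_t.
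\]
Moreover,
\[
0\leq S\cW_r(X_t(x),X_\infty)-s_{d,r}\,|\delta_t(x)|\leq\frac{g_{1,r}}{\sqrt\lambda}\,\varepsilon_t.
\]
\end{corollary}

The statements of this subsection are proved in Appendix~\ref{ap:gauss}.

\subsection{\textbf{Generic exponential bounds}}\label{ss:generic}
For arbitrary noise we insert \eqref{eq:stationary} into Lemma~\ref{lem:common}. This is the usual synchronous coupling, which also appears in \cite{BCH} and in \cite[Theorem~2.16]{BH}.

\begin{theorem}[General noise]\label{thm:generic}
Let Hypotheses~\ref{hyp:schur} and~\ref{hyp:moment} hold, and let $(M,a)$ satisfy \eqref{eq:power}. Then for $x\in\bR^d$, $t\in\bN_0$ and $1\leq p\leq r$,
\[
|\delta_t(x)|\leq\cW_p(X_t(x),X_\infty)\leq\|\cQ^t(x-X_\infty)\|_{L^p}\leq
\begin{cases}
Ma^t\,\|x-X_\infty\|_{L^p},\\[2mm]
|\cQ^tx|+M\|\Sigma\xi_1\|_{L^p}\dfrac{a^t}{1-a}.
\end{cases}
\]
In particular, $\|x-X_\infty\|_{L^p}\leq|x|+M\|\Sigma\xi_1\|_{L^p}/(1-a)$.
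\end{theorem}

See Appendix~\ref{ap:generic} for the proof.

\begin{remark}[Comparison with Theorem~3.15 of \cite{BCH}]\label{rem:generic}
Take $M=K_d$ and $a=\|\cQ\|_*$. The lower bounds coincide, and for $p=1$ so do the first upper bounds. The printed statement differs from ours in three places.
\begin{enumerate}
\item Its first upper bound uses the $L^1$ norm for every $p$.
\item Its second upper bound has $a^{t+1}/(1-a^p)^{1/p}$ in place of $a^t/(1-a)$.
\item Its bound on $\bE[|x-X_\infty|]$ has $a/(1-a)$ in place of $1/(1-a)$.
\end{enumerate}
All three printed forms fail in dimension one, the first for every $p>1$. See Appendix~\ref{ap:examples}.
\end{remark}

\appendix

\section{\textbf{Proofs}}\label{ap:proofs}

\subsection{\textbf{Proofs of Subsection~\ref{ss:gauss}}}\label{ap:gauss}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:square}}]
Only laws matter, so take $G$ and $G'$ independent and $Y=G'-\bE[G']$. Let $K=\frac12(C-A)C^{-1}$. Then
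\begin{equation}\label{eq:key}
G-\delta+KY\ \eqd\ G'-KY.
\end{equation}
Indeed, both sides are Gaussian with mean $\bE[G']$. Since $KC=CK^T=\frac12(C-A)$, the covariance of the right-hand side is
\[
(I-K)C(I-K)^T=C-KC-CK^T+KCK^T=A+KCK^T,
\]
which is the covariance of the left-hand side. Multiply \eqref{eq:key} by $B$ and apply Lemma~\ref{lem:common} with $R=BKY-B\delta$ and $R'=-BKY$. This gives
\[
|B\delta|\leq\cW_r(BG,BG')\leq|B\delta|+2\|BKY\|_{L^r},
\]
and proves the first two inequalities in \eqref{eq:lemma}. For the third, note that $C^{-1}Y$ has law $\cN(0,C^{-1})$. Its coordinates in an orthonormal eigenbasis of $C$ are independent centered Gaussians of variance at most $1/\lambda$. Hence $\|C^{-1}Y\|_{L^r}\leq g_{n,r}/\sqrt\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:interpolation}}]
Put $R'=(A_t(x)-I)X_\infty+v_t(x)$. The assumption reads $X_t(x)\eqd X_\infty+R'$, so the means differ by $\bE[R']$. Lemma~\ref{lem:common} with $R=0$ gives the first two inequalities, and Minkowski's inequality gives the third.
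\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gauss}}]
The vector $X_t(x)$ is Gaussian, and so is $X_\infty$, as an $L^2$ limit of Gaussian vectors. Their means differ by the vector in \eqref{eq:mean}. Let $\Sigma_t$ be the covariance of $X_t(x)$. Covariances of independent summands add, so \eqref{eq:power} gives
\[
\|\Sigma_\infty-\Sigma_t\|=\Big\|\sum_{j\geq t}\cQ^j\Sigma\,\Xi\,(\cQ^j\Sigma)^T\Big\|\leq\|\Sigma\|^2\|\Xi\|\sum_{j\geq t}M^2a^{2j}=\varepsilon_t.
\]
Part~(1) is now Lemma~\ref{lem:square} for $G=X_t(x)$ and $G'=X_\infty$. Part~(2) is the same lemma for $G=BX_t(x)$ and $G'=BX_\infty$, with the identity of $\bR^\ell$ as the linear map, since $\|B(\Sigma_\infty-\Sigma_t)B^T\|\leq\|B\|^2\varepsilon_t$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sliced}}]
Apply Theorem~\ref{thm:gauss}\,(2) with $B=v^T$, for which $\ell=1$, $\|B\|=1$ and $\lambda_-=v^T\Sigma_\infty v\geq\lambda$. This places the projected distance between $|\langle v,\delta_t(x)\rangle|$ and $|\langle v,\delta_t(x)\rangle|+g_{1,r}\varepsilon_t/\sqrt\lambda$. Now take norms in $L^r(\omega)$ and use Minkowski's inequality. By rotation invariance, the function $v\mapsto\langle v,\delta_t(x)\rangle$ has norm $s_{d,r}|\delta_t(x)|$.
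\end{proof}

\subsection{\textbf{Proofs of Subsection~\ref{ss:generic}}}\label{ap:generic}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:generic}}]
By \eqref{eq:stationary}, Lemma~\ref{lem:common} applies with $R=\cQ^t(X_\infty-x)$ and $R'=0$. This gives the first two inequalities. The remaining two follow from \eqref{eq:power} and
\[
\|\cQ^tX_\infty\|_{L^p}\leq\sum_{j\geq t}\|\cQ^j\|\,\|\Sigma\xi_1\|_{L^p}\leq M\|\Sigma\xi_1\|_{L^p}\frac{a^t}{1-a}.
\]
The moment bound is the case $t=0$.
\end{proof}

\section{\textbf{Sharpness and counterexamples}}\label{ap:examples}

Let $d=\ell=1$, $B=1$, $x=0$ and $\cQ=q\in(0,1)$. For every $\kappa$ we have $C_*=K_d=1$ and $\|\cQ\|_*=q$. We take $M=1$ and $a=q$.

\medskip
\noindent\textbf{Gaussian noise.} Fix $\lambda>0$, let $\xi_1$ be standard Gaussian, and let $\Sigma^2=\lambda(1-q^2)$. Then $\lambda_-=\Sigma_\infty=\lambda$ and $X_t(0)\eqd\sqrt{1-q^{2t}}\,X_\infty$. The distance $\cW_r$ is at least the difference of the $L^r$ norms, and scaling attains this value. Therefore
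\begin{equation}\label{eq:exact}
E_t=\cW_r(X_t(0),X_\infty)=g_{1,r}\sqrt\lambda\,\Big(1-\sqrt{1-q^{2t}}\Big)=\frac{g_{1,r}\sqrt\lambda\;q^{2t}}{1+\sqrt{1-q^{2t}}}.
\end{equation}
Fix $t\geq1$ and let $q\uparrow1$, so that \eqref{eq:exact} tends to $g_{1,r}\sqrt\lambda$.
\begin{itemize}
\item Both upper bounds of Theorem~\ref{thm:gauss} equal $g_{1,r}\sqrt\lambda\,q^{2t}$. Their ratio to $E_t$ is at most two and tends to one.
\item The right-hand side of \eqref{eq:printed} equals $g_{1,r}q^{2t}$. For every $\lambda>1$ it is smaller than $E_t$ once $q$ is close to one.
\item We have $\bE[|q^tX_\infty|]=g_{1,1}\sqrt\lambda\,q^t$, and $g_{1,1}<g_{1,p}$ for $p>1$. Hence the printed bound in Remark~\ref{rem:generic}\,(1) fails for every $p>1$ once $q$ is close to one.
\end{itemize}

\medskip
\noindent\textbf{Constant noise.} Let $\Sigma=1$ and $\xi_1\equiv1$. Then $X_\infty=1/(1-q)$ and
\[
\cW_p(X_t(0),X_\infty)=\frac{q^t}{1-q},
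\]
so every inequality in Theorem~\ref{thm:generic} is an equality. Since $(1-q^p)^{1/p}\geq1-q$, we have
\[
\frac{q^{t+1}}{(1-q^p)^{1/p}}<\frac{q^t}{1-q}\qquad\text{and}\qquad\frac{q}{1-q}<\bE[|X_\infty|].
\]
Thus the printed bounds in Remark~\ref{rem:generic}\,(2) and~(3) fail as well.

\end{document}
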